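# The Complexity of Computing Optimal Composition for Typical Privacy Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Murtagh and Vadhan (TCC'16) characterized the optimal composition of $k$ differentially private algorithms with unequal privacy parameters. They proved that computing it is #P-complete, and showed how to find $O(\log k)$ bits of it in polynomial time. We ask how many bits can be computed when the parameters are random, or are chosen arbitrarily and then slightly perturbed. The answer is a sharp threshold at $(\kappa+o(1))k$ bits, for an explicit constant $\kappa\approx0.781$. Below the threshold, a truncated Fourier series gives the answer in polynomial time. Above it, a polynomial-time algorithm that works for even an inverse polynomial fraction of the parameters would break Learning with Errors. The same method shows that the solutions of a random knapsack instance can be counted efficiently with additive error $(4/\pi)^k$, up to polynomial factors, and, under the same assumption, no better.

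## 1 Introduction

Differential privacy limits the influence that one person's record can have on the result of a data analysis. Call two databases *neighbors* if they differ in a single row.

**Definition 1.1** (Differential Privacy [DMNS06, DKMMN06]). A randomized algorithm $M$ is $(\epsilon,\delta)$-DP if $\Pr[M(D)\in E]\le e^\epsilon\Pr[M(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$.

A database is seldom analyzed only once, so one needs a guarantee for several algorithms taken together. Let $\mathrm{OptComp}((\epsilon_1,\delta_1),\dots,(\epsilon_k,\delta_k),\delta_g)$ be the least $\epsilon_g\ge0$ such that $(M_1,\dots,M_k)$ is $(\epsilon_g,\delta_g)$-DP whenever each $M_i$ is $(\epsilon_i,\delta_i)$-DP. We abbreviate it to $\mathrm{OptComp}(\delta_g)$.

For equal parameters, Dwork, Rothblum, and Vadhan [DRV10] bounded this function, and Kairouz, Oh, and Viswanath [KOV15] determined it. Murtagh and Vadhan settled the general case. To state their result, define the *privacy profile* of $\epsilon=(\epsilon_1,\dots,\epsilon_k)$ at a *target* $x\ge0$ by
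$$
\delta_\epsilon(x)=\frac1{\prod_i(1+e^{\epsilon_i})}\sum_{S\subseteq[k]}\max\Big\{e^{\sum_{i\in S}\epsilon_i}-e^x e^{\sum_{i\notin S}\epsilon_i},\,0\Big\}.
$$

**Theorem 1.2** (Optimal Composition [MV16]). *$\mathrm{OptComp}(\delta_g)$ is the least $x\ge0$ with $1-(1-\delta_\epsilon(x))\prod_i(1-\delta_i)\le\delta_g$.*

All of the difficulty therefore lies in evaluating the profile.

**Theorem 1.3** (Worst-Case Complexity [MV16]). *Computing $\mathrm{OptComp}$ to a requested number of bits is #P-complete, even if all $\delta_i=0$ and $\sum_i\epsilon_i\le1$. For $\epsilon\in[0,1]^k$, a number between $\mathrm{OptComp}(\delta_g)$ and $\mathrm{OptComp}(e^{-\eta/2}\delta_g)+\eta$ can be found in time $\mathrm{poly}(k,1/\eta)$.*

Here "$q$ bits" means additive error $2^{-q}$. Later accountants are faster [GLW21, GKKM22], but their guarantees also cost a power of $1/\eta$, so they too give $O(\log k)$ bits in polynomial time. Su, Su, and Wang [SSW26] reach very high precision for discrete Gaussian mechanisms, using the fact that their privacy losses lie on a common grid. For arbitrary inputs there is little room to improve: padding with zeros in Theorem 1.3 shows that even $k^{0.01}$ bits are #P-hard.

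The hard instances, however, encode a partition problem in the low-order digits of the $\epsilon_i$, and a slight perturbation destroys the encoding. How many bits of the optimal composition can be computed for *typical* parameters?

### 1.1 Our Results

In the spirit of smoothed analysis [ST04], a *smoothed distribution* draws the $\epsilon_i$ independently and uniformly from intervals $I_i\subseteq[0,1]$ of length at least $\sigma=k^{-a}$, where $a$ is any constant. One example is the uniform distribution on $[0,k^{-1/2}]^k$. Another is an arbitrary vector with each entry perturbed by up to $k^{-100}$. Put
$$
m=\int_0^1|\cos2\pi\theta|^{1/2}\,d\theta=\frac{\Gamma(3/4)}{\sqrt\pi\,\Gamma(5/4)},\qquad \kappa=-2\log_2m\approx0.781 .
$$
The critical error turns out to be
$$
U(\epsilon,x)=B\,e^{x/2}\,2^{-\kappa k},\qquad\text{where } B=\prod_i\frac1{\cosh(\epsilon_i/2)} .
$$
In the usual regime, $\sum_i\epsilon_i^2=O(1)$ and $x=O(1)$, this is $\Theta(2^{-\kappa k})$.

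**Theorem 1.4** (Approximation). *For every smoothed distribution there is a deterministic polynomial-time algorithm with the following property. For each $\lambda\ge1$, with probability at least $1-1/\lambda$ over $\epsilon$, it computes $\delta_\epsilon(x)$ to within $10k^3\lambda^2\,U(\epsilon,x)$ for all $x\ge0$.*

So the number of computable bits grows from logarithmic to linear in $k$. Our main result is that this error is optimal up to a polynomial factor, for every smoothed distribution. It uses the standard polynomial hardness of Learning with Errors (LWE, Assumption 2.1).

**Theorem 1.5** (Hardness). *Assume LWE. For every smoothed distribution and every $c>0$, there is a $C$ such that no polynomial-time algorithm does the following: with probability at least $k^{-c}$ over $\epsilon$, compute $\delta_\epsilon(x)$ to within $k^{-C}U(\epsilon,x)$ for all but a $k^{-C}$ fraction of $x\in[0,k]$.*

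The easy and hard precisions are only $O(\log k)$ bits apart. Since the profile vanishes for $x\ge\sum_i\epsilon_i$, the whole profile can be computed to $\kappa k\pm O(\log k)$ bits, and no more, when $\sum_i\epsilon_i=O(1)$. When $\sum_i\epsilon_i^2=O(1)$, the threshold is $\kappa k\pm O(\sqrt k)$.

Theorem 1.5 concerns algorithms that handle many targets. The same threshold holds for a single target, such as $\epsilon_g=1$, announced in advance.

**Theorem 1.6** (Hardness at a Fixed Target). *Assume LWE, fix a rational $x\ge0$, and draw $\epsilon$ uniformly from $[0,k^{-1/2}]^k$. There is a $C$ such that no polynomial-time algorithm computes $\delta_\epsilon(x)$ to within $k^{-C}2^{-\kappa k}$ with probability at least $1-k^{-C}$ over $\epsilon$.*

At $x=0$ the profile is the total variation distance between two product distributions, a quantity whose worst-case computation is also #P-complete [BGM+23].

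The algorithm in Theorem 1.3 adapts Dyer's method for counting knapsack solutions [Dye03]. Recent algorithms for that problem still pay a power of the inverse error [CMMZ26]. It has a threshold of its own.

**Theorem 1.7** (Counting Knapsack Solutions). *For every smoothed distribution and every $c>0$, there is a $C$ such that the following hold for the counts $\#\{S:\sum_{i\in S}\epsilon_i\le y\}$.*

1. *A deterministic polynomial-time algorithm computes them for all $y$ to within $k^C(4/\pi)^k$, with probability at least $1-k^{-c}$ over $\epsilon$.*
2. *Assuming LWE, no polynomial-time algorithm computes them for all $y$ to within $k^{-C}(4/\pi)^k$, with probability at least $k^{-c}$ over $\epsilon$.*

**Where the constant comes from.** Frequency $t$ contributes about $t^{-2}\prod_i\cos(t\epsilon_i)$ to the profile. A second moment bound on the high frequencies would give only $k/2$ bits, because that moment is dominated by rare inputs. For a typical input, the largest contributions come from a few exponentially high frequencies that happen to resonate with $\epsilon$. The moment of order $1/2$ measures their size correctly, since it turns the weights $t^{-2}$ into a harmonic series.

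For hardness, we plant one more resonance of this size, at a frequency that encodes an LWE secret. Planting barely changes the distribution of $\epsilon$, so an average-case algorithm must still work, and its answers then correlate with the secret frequency.

**Earlier techniques.** Fourier inversion is an established tool in privacy accounting [ZDW22], and Lemma 3.1 is a periodized form of the contour integral in [AGA+23]. Random cosine products appear in work on number partitioning [BCP01] and on the Berry–Esseen theorem [KS12]. Domination by a few extreme terms is familiar from the random energy model [Der81] and from resonances in the central limit theorem [DF23].

Planting that preserves the input distribution is used in [IN96, AC08, KZ09]. Regev [Reg04] first based the hardness of detecting a hidden frequency on lattices, and our passage to one dimension follows the dimension–modulus tradeoff of [BLP+13]. The closest average-case hardness result we know is that of Vafa and Vaikuntanathan [VV25] for *finding* a balanced partition, where the known upper and lower bounds are about $\log^2k$ and $\log^3k$ bits. We know of no earlier sharp precision threshold for the counting problems considered here.

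**Scope.** The algorithm of Theorem 1.4 does not recognize the rare inputs on which it fails, so its output is not a privacy certificate. Theorem 1.6 excludes algorithms with a small inverse polynomial failure probability. We leave open whether it extends to constant failure probability.

## 2 Technical Preliminaries

We write $\mu=2^{-\kappa k}=m^{2k}$ and identify $\mathbb T=\mathbb R/\mathbb Z$ with $[0,1)$. Implied constants may depend on $a$, $c$, and a fixed target. The hardness theorems refer to algorithms that work for all large $k$, and to intervals $I_i$ that are computable in time $\mathrm{poly}(k)$.

**Real inputs and randomness.** An algorithm reads $\mathrm{poly}(k)$ bits of each real input. This covers algorithms for rational inputs, since the profile is $2$-Lipschitz in each argument and we may truncate to $2k$ bits. Our reductions are described with real numbers. Using sufficiently many bits changes their outcomes with exponentially small probability, which we ignore.

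A randomized algorithm computes a value to a given accuracy on an input if it does so with probability $2/3$ over its coins. Taking medians raises this to $1-2^{-k}$.

**The profile and OptComp.** If the profile is known to within $\eta$ at all targets, Theorem 1.2 and binary search give a number between $\mathrm{OptComp}(\delta_g)$ and $\mathrm{OptComp}(\delta_g-2\eta)+\eta$. Conversely, $\delta_\epsilon$ is nonincreasing and $1$-Lipschitz. So computing $\mathrm{OptComp}(\delta_g)$ to within $\eta$ for all $\delta_g$, with all $\delta_i=0$, gives the profile to within $O(\eta)$ by binary search. Theorems 1.4 and 1.5 thus apply to OptComp as well.

**Learning with Errors.** Let $\chi$ be a centered Gaussian of standard deviation $\sqrt n$, rounded to the nearest integer. For a prime $p$ and a secret $\mathbf s\sim\chi^n$, an LWE sample is $(\mathbf w,\langle\mathbf w,\mathbf s\rangle+e\bmod p)$, where $\mathbf w\in\mathbb Z_p^n$ is uniform and $e\sim\chi$.

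**Assumption 2.1** (LWE). For every efficiently computable sequence of primes $n\le p\le n^{O(1)}$, no polynomial-time algorithm distinguishes LWE samples with a common secret from uniform samples with advantage $n^{-O(1)}$.

If this fails, then quantum polynomial-time algorithms approximate GapSVP and SIVP to within polynomial factors on all lattices [Reg09, ACPS09].

We also use the Erdős–Turán–Koksma inequality, in the following weak form.

**Fact 2.2** (see [DT97]). *Let $(\theta,\theta')$ be a random point of $\mathbb T^2$ and let $H\ge1$ be an integer. The probability of any rectangle differs from its area by*
$$
O\Big(\frac1H+\sum_{0<\max(|j|,|j'|)\le H}\big|\mathbb E\,e^{2\pi i(j\theta+j'\theta')}\big|\Big).
$$

## 3 Approximation of Smoothed OptComp

Let $W=\sum_i\pm\epsilon_i$, with independent uniform signs. Its characteristic function is
$$
\varphi(t)=\prod_{i=1}^k\cos(t\epsilon_i).
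$$
Throughout the paper, sums over $t$ range over the grid $(\pi/k)\mathbb Z$.

**Lemma 3.1.** *For $\epsilon\in[0,1]^k$ and $x\in[0,k]$,*
$$
\delta_\epsilon(x)=1+\frac{e^x+1}{e^k-1}-\frac{Be^{x/2}}{2k}\sum_t\frac{\varphi(t)\cos(tx)}{t^2+1/4}.\tag{1}
$$

*Proof.* Identify $S$ with the set of positive signs. Then $e^{\sum_{i\in S}\epsilon_i}/\prod_i(1+e^{\epsilon_i})=2^{-k}Be^{W/2}$, and these numbers sum to $1$. Hence
$$
1-\delta_\epsilon(x)=B\,\mathbb E\min\{e^{W/2},e^{x-W/2}\}=Be^{x/2}G(x),\qquad G(x)=\mathbb E\,e^{-|W-x|/2}.
$$
The Fourier transform of $G$ is $\varphi(t)/(t^2+1/4)$, so Poisson summation gives
$$
\sum_{j\in\mathbb Z}G(x+2jk)=\frac1{2k}\sum_t\frac{\varphi(t)\cos(tx)}{t^2+1/4}.
$$
Since $|W|\le k$, we have $G(y)=e^{-|y|/2}/B$ for $|y|\ge k$. The terms with $j\ne0$ therefore sum to $(e^{x/2}+e^{-x/2})/(B(e^k-1))$. Rearranging gives (1). ∎

Set $T=\pi k/\sigma$, and let $\tilde\delta_\epsilon(x)$ be the right side of (1) with the sum restricted to $|t|\le T$. Then
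$$
\tilde\delta_\epsilon(x)-\delta_\epsilon(x)=Be^{x/2}R_\epsilon(x),\qquad R_\epsilon(x)=\frac1k\sum_{t>T}\frac{\varphi(t)\cos(tx)}{t^2+1/4}.\tag{2}
$$
For every $x$, the remainder $|R_\epsilon(x)|$ is at most $\rho=\frac1k\sum_{t>T}|\varphi(t)|/t^2$.

**Lemma 3.2.** *Under a smoothed distribution, $\Pr[\rho>Q\mu]\le3k^{3/2}Q^{-1/2}$ for every $Q>0$. The same holds if one factor is omitted from $\varphi$.*

*Proof.* For $\gamma>0$, let $m_\gamma=\int_0^1|\cos2\pi\theta|^\gamma d\theta$. Covering $I_i$ by whole periods of length $\pi/t$ shows that
$$
\mathbb E|\cos(t\epsilon_i)|^\gamma\le m_\gamma\Big(1+\frac\pi{t\sigma}\Big).\tag{3}
$$
Thus $\mathbb E|\varphi(t)|^{1/2}\le e\,m^{k-1}$ for $t>T$, whether or not a factor is omitted.

Write $t=\pi j/k$. The terms with $j>2^k$ contribute at most $k2^{-k}/\pi^2$ to $\rho$. Since the square root is subadditive and $m>3/4$,
$$
\mathbb E\sqrt\rho\le\frac{\sqrt k}\pi\Big(e\,m^{k-1}\sum_{j\le2^k}\frac1j+2^{-k/2}\Big)\le3k^{3/2}m^k.
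$$
Now apply Markov's inequality. ∎

*Proof of Theorem 1.4.* Output $0$ if $x\ge\sum_i\epsilon_i$, and $\tilde\delta_\epsilon(x)$ otherwise. The truncated sum has $O(k^2/\sigma)$ terms, and $O(k)$-bit arithmetic keeps the rounding error below $U(\epsilon,x)$. The theorem follows from (2) and Lemma 3.2 with $Q=9k^3\lambda^2$. ∎

## 4 Hardness of Smoothed OptComp

Let $M\ge k^4$ be a fixed integer power of $k$. Divide $\mathbb T$ into $M$ equal arcs, and call a product of such arcs a *cell*. We view a distribution $\nu$ on the cells of $\mathbb T^{k'}$ as a probability density that is constant on each cell.

**Definition 4.1.** Given $k'\le k$, a distribution $\nu$ on cells, and an integer $N\ge M/\sigma$, the *planted experiment* is as follows.

1. Choose an integer $h\in(N,2N]$ uniformly.
2. Independently, choose a cell from $\nu$.
3. Choose $\epsilon$ uniformly from $I_1\times\dots\times I_{k'}$, conditioned on $h\epsilon\bmod1$ lying in that cell.

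Theorem 1.5 rests on three lemmas. The first says that planting is statistically invisible once there are enough frequencies to choose from.

**Lemma 4.2.** *If $\nu\le\Lambda$ everywhere and $N\ge M^{16}\Lambda/\sigma$, then the planted $\epsilon$ is within statistical distance $O(\sqrt{k/M})$ of uniform on $I_1\times\dots\times I_{k'}$.*

The second supplies cells on which the cosine product is large. For $\gamma\in\{1/2,1\}$, define
$$
f(\theta)=\frac{|\cos2\pi\theta|^\gamma}{m_\gamma},\qquad D=\int_0^1f\ln f>0,\qquad L(\theta_1,\dots,\theta_\ell)=\prod_if(\theta_i).
$$
We take $\gamma=1/2$ except in Section 6.

**Lemma 4.3.** *For $k/3\le\ell\le k$, there is an efficiently samplable distribution $\nu_\ell$ on the cells of $\mathbb T^\ell$ such that $\nu_\ell\le O(\sqrt k)\,e^{D\ell}$ everywhere, and $L\ge e^{D\ell}/2$ on its support.*

The third says that no efficient procedure can correlate with the planted frequency.

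**Lemma 4.4.** *Let $\nu$ be efficiently samplable and let $N=2^{\Theta(k)}$ be efficiently computable. Suppose a polynomial-time algorithm, given $\epsilon$ and $u\in[0,1)$, outputs a number in $[-1,1]$ with mean $Y_\epsilon(u)$. Suppose that for some constant $c'$ and all large odd $k$, the planted experiment satisfies*
$$
\Pr_{h,\epsilon}\left[\,\Big|\int_0^1Y_\epsilon(u)e^{2\pi ihu}\,du\Big|\ge k^{-c'}\right]\ge k^{-c'}.
$$
*Then Assumption 2.1 is false.*

*Proof of Lemma 4.2.* In this proof, probabilities refer to uniform $\epsilon$. For each $h>N$, the point $h\epsilon_i\bmod 1$ falls in a given arc with probability $(1\pm1/(h\sigma))/M$, which is $(1\pm1/M)/M$. So, given $h$, the planted density relative to uniform is
$$
(1+O(k/M))\,\nu(h\epsilon).\tag{4}
$$
Let $Z=\frac1N\sum_h\nu(h\epsilon)$. Then $\mathbb EZ=1+O(k/M)$, and it suffices to show that $\mathbb EZ^2\le1+O(k/M)$.

Put $H=M^3$. Call $h$ and $h'$ *related* if $|jh+j'h'|<H^3/\sigma$ for some integers with $0<\max(|j|,|j'|)\le H$. Since $N\ge H^3/\sigma$, such a relation has $j'\ne0$. Each $h$ is therefore related to $O(H^5/\sigma)=O(M^{15}/\sigma)$ values of $h'$. For these pairs we use the bound $\mathbb E[\nu(h\epsilon)\nu(h'\epsilon)]\le2\Lambda$.

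For an unrelated pair and all $j,j'$ in the above range,
$$
\big|\mathbb E\,e^{2\pi i(jh+j'h')\epsilon_i}\big|\le\frac1{\pi\sigma|jh+j'h'|}\le H^{-3}.
$$
By Fact 2.2, $(h\epsilon_i,h'\epsilon_i)$ falls in any given pair of arcs with probability $M^{-2}+O(M^{-3})$. The coordinates are independent, so $\mathbb E[\nu(h\epsilon)\nu(h'\epsilon)]=1+O(k/M)$. Altogether,
$$
\mathbb EZ^2\le1+O(k/M)+O\Big(\frac{M^{15}\Lambda}{\sigma N}\Big)=1+O(k/M).\qquad∎
$$

*Proof of Lemma 4.3.* Draw $\theta_1,\dots,\theta_\ell$ independently with density $f$. The variables $\ln f(\theta_i)$ have mean $D$, positive variance, and a finite third absolute moment. By the Berry–Esseen theorem, for a large enough constant $C_0$,
$$
\Pr[D\ell\le\ln L(\theta)\le D\ell+C_0]=\Omega(k^{-1/2}).
$$
The probability that $|\cos2\pi\theta_i|<k^{-2}$ for some $i$ is $O(k\cdot k^{-3})$.

Use rejection sampling to condition on the first event holding and the second failing, and output the cell containing $\theta$. The conditional density of $\theta$ is $O(\sqrt k)e^{D\ell}$, and averaging over cells preserves this bound. Within the chosen cell, each cosine moves by at most $2\pi/M$, a relative change of at most $2\pi/k^2$. Hence $L\ge(1-2\pi/k^2)^ke^{D\ell}\ge e^{D\ell}/2$ throughout the cell. ∎

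*Proof of Lemma 4.4.* Given $n$, let $k=2n^3+1$ and let $p$ be the least prime above $k^{C_1}$, for a constant $C_1$ chosen below. We build a distinguisher in three steps. Except with negligible probability, the entries of $\mathbf s$ and all the errors we encounter are at most $n$ in absolute value, and we assume this.

**Step 1: Passing to one dimension.** Map a sample $(\mathbf w,w_0)$, with entries in $\{0,\dots,p-1\}$, to
$$
u=\sum_{j=1}^nw_jp^{-j}+\xi p^{-n},\qquad y_0=\frac{w_0+\xi'}p,
$$
where $\xi,\xi'$ are fresh and uniform in $[0,1)$. Then $u$ is uniform in $[0,1)$, and $p^{j-1}u\bmod1$ is within $1/p$ of $w_j/p$.

Let $g=\sum_js_jp^{j-1}$, so that $|g|\le np^n\le2^{\sqrt k}$ for large $n$. For an LWE sample, $y_0$ is within $\beta=3n^2/p$ of $gu$ in $\mathbb T$.

Choose one uniform integer $r\in(N,2N]$, and replace each $y_0$ by $y=y_0+ru\bmod1$. In the LWE case, $y$ is within $\beta$ of $hu$ in $\mathbb T$, where $h=r+g$. The distribution of $h$ is negligibly far from uniform on $(N,2N]$. In the uniform case, $y$ is uniform and independent of $u$.

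**Step 2: Planting without knowing $h$.** Draw a cell $J_1\times\dots\times J_{k'}$ from $\nu$. To generate $\epsilon_i$, take a fresh pair $(u,y)$, draw $\theta$ uniformly from $J_i$, and form
$$
z=u+\frac{\theta-y}r\bmod1 .
$$
Repeat until $z\in I_i$, and set $\epsilon_i=z$. If this takes more than $k/\sigma$ trials, answer "uniform."

In the LWE case, compare $z$ with
$$
z^*=u+\frac{\theta-\{hu\}}h=\frac{\lfloor hu\rfloor+\theta}h,
$$
where braces denote the fractional part. The point $z^*$ is exactly uniform among the points of $[0,1)$ whose $h$-th multiple lies in $J_i$ modulo $1$. It lies in $I_i$ with probability at least $\sigma/2$. Using $z^*$ would therefore reproduce the planted experiment up to negligible error.

Except with probability $2\beta$, the point $\{hu\}$ is farther than $\beta$ from $0$ and $1$, and then $|y-\{hu\}|\le\beta$. Fix such a pair $(u,y)$. Before reduction modulo $1$, both $z$ and $z^*$ are uniform on intervals of length $\Theta(1/(MN))$, whose endpoints differ by $O((\beta+|g|/N)/N)$. Their statistical distance is $O(M\beta)$.

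Summing over all trials, $(h,\epsilon)$ is within distance $O(k^2M\beta/\sigma)$ of the planted experiment. Choose $C_1$ so that this is $o(k^{-c'})$.

**Step 3: Testing.** Take $\lceil k^{2c'+1}\rceil$ fresh pairs $(u,y)$. For each, multiply the algorithm's output on $(\epsilon,u)$ by $e^{2\pi iy}$. Answer "LWE" if the average of these products has modulus at least $k^{-c'}/2$.

In the uniform case each product has mean $0$. In the LWE case its mean is within $O(\beta)=o(k^{-c'})$ of $\int_0^1Y_\epsilon(u)e^{2\pi ihu}du$. By Hoeffding's inequality, we answer "LWE" with negligible probability in the first case and with probability at least $k^{-c'}/2$ in the second. ∎

We always apply these lemmas with the same choice of $N$. Given $M$, fix an integer $d$ and an efficiently computable integer $N$ such that
$$
k^d\ge k^2M^{16}/\sigma,\qquad k^de^{Dk}\le N\le2k^de^{Dk}.\tag{5}
$$
Lemma 4.2 then applies to any $\nu\le k^2e^{Dk}$. Moreover $|\varphi(2\pi h)|^\gamma=m_\gamma^kL(h\epsilon)$, so planting $\nu_k$ always gives
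$$
|\varphi(2\pi h)|^\gamma\ge\frac{m_\gamma^k\,e^{Dk}}2\ge\frac{m_\gamma^k\,h}{8k^d}.\tag{6}
$$
The constant $D$ has cancelled. For $\gamma=1/2$, the planted term $|\varphi(2\pi h)|/h^2$ matches the upper bound of Lemma 3.2 up to a polynomial factor.

*Proof of Theorem 1.5.* We may take $c$ to be an integer. Let $M=k^{2c+4}$ and $Q=k^{2c+5}$, choose $d$ and $N$ by (5), and put $C=2d+2c+7$. Suppose an algorithm $A$ achieves the accuracy in the theorem.

Call $\epsilon$ *good* if $\rho\le Q\mu$ and $A$ is accurate for all but a $k^{-C}$ fraction of targets. Plant $\nu_k$. By Lemmas 3.2 and 4.2, the planted $\epsilon$ is good with probability at least $k^{-c}-O(k^{-c-1})$.

Given $(\epsilon,u)$, choose $j\in\{0,\dots,k-1\}$ uniformly, put $x=u+j$, and output
$$
\frac{\tilde\delta_\epsilon(x)-A(\epsilon,x)}{Q\,U(\epsilon,x)},\quad\text{clipped to }[-1,1].\tag{7}
$$
For good $\epsilon$, the number $R_\epsilon(x)/(Q\mu)$ lies in $[-1,1]$. By (2), the output differs from it by $O(k^{-C})$ on average over $x\in[0,k]$. The frequency $2\pi h$ lies on our grid and exceeds $T$. Orthogonality of the cosines on $[0,k]$ therefore gives
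$$
\int_0^1Y_\epsilon(u)\cos(2\pi hu)\,du=\frac{\varphi(2\pi h)}{2kQ\mu\,(4\pi^2h^2+1/4)}+O(k^{-C}).
$$
By (6), $|\varphi(2\pi h)|=\Omega(\mu h^2k^{-2d})$. The main term thus has absolute value $\Omega(k^{-2d-2c-6})$, which dominates the error. By Lemma 4.4, this contradicts Assumption 2.1. ∎

## 5 Hardness at a Fixed Target

When $x$ cannot vary, we probe for the planted frequency by varying $\epsilon_k$. This parameter ranges over a short interval, so orthogonality is lost and nearby frequencies could cancel the planted one. To control the cancellation, we plant two halves of the input independently. The relevant sum then becomes an inner product of two independent, identically distributed vectors.

*Proof of Theorem 1.6.* Let $k=2\ell+1$ and $\sigma=k^{-1/2}$. Write $\epsilon=(\epsilon',z)$ with $\epsilon'\in[0,\sigma]^{2\ell}$. Let $\psi(t)=\prod_{i\le2\ell}\cos(t\epsilon_i)$, and define $\rho'$ like $\rho$, with $\psi$ in place of $\varphi$. Then $|R_{(\epsilon',z)}(x)|\le\rho'$ for every $z$.

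Take $M=k^7$ and $Q=k^9$, choose $d$ and $N$ by (5), and put $C=4d+22$. Suppose an algorithm $A$ achieves the accuracy in the theorem. Generate $(h,\epsilon')$ by planting $\nu_\ell\otimes\nu_\ell$. As in (6),
$$
\tau:=\frac{|\psi(2\pi h)|}{2k(4\pi^2h^2+1/4)}=\Omega(\mu k^{-2d-1}).\tag{8}
$$
Call $\epsilon'$ *good* if $\rho'\le Q\mu$ and $A$ is accurate for all but a $k^{-C/2}$ fraction of $z\in[0,\sigma]$. By Markov's inequality and Lemmas 3.2 and 4.2, the planted $\epsilon'$ is good with probability $1-O(k^{-3})$.

Given $(\epsilon',u)$, output $0$ if $u>\sigma$. Otherwise, evaluate (7) at $\epsilon=(\epsilon',u)$ and the fixed target $x$, and multiply by $1-u/\sigma$. For good $\epsilon'$,
$$
\frac2\sigma\int_0^1Y_{\epsilon'}(u)\cos(2\pi hu)\,du=\frac\Delta{Q\mu}+O(k^{-C/2}),\tag{9}
$$
where
$$
\Delta=\frac2\sigma\int_0^\sigma\Big(1-\frac z\sigma\Big)R_{(\epsilon',z)}(x)\cos(2\pi hz)\,dz
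=\frac1{2k}\sum_{|t|>T}\frac{\psi(t)\cos(tx)K(t-2\pi h)}{t^2+1/4}.
$$
Here $K(v)=\big(\sin(\sigma v/2)/(\sigma v/2)\big)^2$, which is at most $\min\{1,4k/v^2\}$.

We will show that, with probability $\Omega(1/k)$, $\epsilon'$ is good and $|\Delta|=\Omega(\tau/\sqrt k)$. By (8), the main term of (9) is then $\Omega(k^{-2d-21/2})$ in absolute value, which dominates the error, and Lemma 4.4 finishes the proof.

Since $x$ is rational, $hx$ is an integer with probability $\Omega(1)$. Fix such an $h$ and write $t=2\pi h+v$, so that $\cos(tx)=\cos(vx)$. Put
$$
\Phi(v)=\frac{\psi(2\pi h+v)}{\psi(2\pi h)},\qquad v_0=\frac1{1+x},\qquad V=k^{d+6}.
$$
For good $\epsilon'$, the terms with $|v|>V$ contribute at most $4k\rho'/V^2=O(\tau/k)$ to $|\Delta|$. Two claims handle the remaining terms.

**Claim 5.1.** *Except with negligible probability, the terms with $v_0<|v|\le V$ contribute $O(\tau/k)$.*

*Proof of Claim.* Fix such a $v$. For uniform $z\in[0,\sigma]$, let $\alpha=|\cos2\pi hz|^{1/4}$ and $\alpha'=|\cos(2\pi h+v)z|^{1/4}$. Put $\eta=\sigma v_0/20$.

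The set of $z\in[0,\sigma]$ with $|\sin vz|<\eta$ has measure at most $(|v|\sigma/\pi+2)\pi\eta/|v|\le\sigma/2$. Its complement consists of $O(V)$ intervals. Since $h$ is exponentially large, an $\Omega(\eta)$ fraction of this complement satisfies $|\cos2\pi hz|\le\eta/10$. At those points the addition formula gives $|\cos(2\pi h+v)z|\ge\eta/2$. Hence
$$
\mathbb E(\alpha-\alpha')^2=\Omega(\eta^{3/2})=\Omega(k^{-3/4}).
$$
By (3), both $\mathbb E\alpha^2$ and $\mathbb E\alpha'^2$ are at most $m+2^{-\Omega(k)}$. It follows that $\mathbb E[\alpha\alpha']\le m(1-\Omega(k^{-3/4}))$.

By (4) and Lemma 4.3, the planted density of $\epsilon'$ relative to uniform is at most $O(k)L(h\epsilon')=O(k)\,m^{-2\ell}|\psi(2\pi h)|^{1/2}$. Under the planted distribution, therefore,
$$
\mathbb E|\Phi(v)|^{1/4}\le O(k)\big(\mathbb E[\alpha\alpha']/m\big)^{2\ell}=\exp(-\Omega(k^{1/4})).
$$
There are $O(kV)$ terms, each at most $2\tau|\Phi(v)|$ in absolute value. Markov's inequality and a union bound prove the claim. ∎

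**Claim 5.2.** *With probability at least $1/(2k)$, the sum of the terms with $|v|\le v_0$ has absolute value at least $\tau/\sqrt{2k}$.*

*Proof of Claim.* There are at most $k$ such terms. Their sum is $\pm\tau\sum_v\omega_v\Phi(v)$, where
$$
\omega_v=K(v)\cos(vx)\,\frac{4\pi^2h^2+1/4}{(2\pi h+v)^2+1/4}.
$$
These weights are positive because $|v|\le1$ and $|vx|<1$, and $\omega_0=1$.

Factor $\Phi=\Phi_1\Phi_2$ according to the two halves of $\epsilon'$, and let $X_j=(\sqrt{\omega_v}\,\Phi_j(v))_v$ for $j=1,2$. The sum equals $\pm\tau\langle X_1,X_2\rangle$. Given $h$, the two vectors are independent and identically distributed. Each has norm at least $1$, since $\Phi_j(0)=1$.

Let $\hat X_j=X_j/\|X_j\|$. The symmetric matrix $P=\mathbb E[\hat X_1\hat X_1^{\mathsf T}]$ has trace $1$ and dimension at most $k$. As in the Welch bound [Wel74],
$$
\mathbb E\langle\hat X_1,\hat X_2\rangle^2=\operatorname{tr}(P^2)\ge1/k.
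$$
The squared inner product is at most $1$, so it is at least $1/(2k)$ with probability at least $1/(2k)$. ∎

With probability $\Omega(1/k)-O(k^{-3})$, the number $hx$ is an integer, $\epsilon'$ is good, and the conclusions of both claims hold. In that case $|\Delta|\ge\tau/\sqrt{2k}-O(\tau/k)$, as required. ∎

## 6 Counting Knapsack Solutions

The counting function has jumps where the profile has corners. Its Fourier weights are therefore $t^{-1}$ in place of $t^{-2}$, and the relevant moment is $m_1=2/\pi$.

*Proof of Theorem 1.7.* Let $F(x)=\Pr[W\le x]$. The count at capacity $y$ is $2^kF(2y-\sum_i\epsilon_i)$, so it suffices to study $F$ on $[-k,k]$. Extend it from this interval to a nondecreasing function with $F(x+2k)=F(x)+1$. Integration by parts shows that the periodic function $F(x)-\frac12-\frac x{2k}$ has Fourier series $\sum_{t>0}\varphi(t)\sin(tx)/(kt)$. The algorithm computes
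$$
\tilde F(x)=\frac12+\frac x{2k}+\sum_{0<t\le T}\frac{\varphi(t)\sin(tx)}{kt}.
$$

Let $\zeta=2^{-k}$. By monotonicity, $F(x)$ lies between the averages of $F$ over $[x-\zeta,x]$ and $[x,x+\zeta]$. Such averaging changes $\tilde F$ by $O(T\zeta)$, and multiplies the amplitude at frequency $t$ by at most $\min\{1,2/(t\zeta)\}$. Hence
$$
\|F-\tilde F\|_\infty\le O(T\zeta)+\sum_{t>T}\frac{|\varphi(t)|}{kt}\min\Big\{1,\frac2{t\zeta}\Big\}.
$$
By (3), $\mathbb E|\varphi(t)|\le e\,m_1^k$ for $t>T$, so the right side has expectation $O(km_1^k)$. Take $c$ to be an integer and put $Q=k^{c+2}$. Then $\|F-\tilde F\|_\infty\le Qm_1^k$ except with probability $O(k^{-c-1})$. Since $2^km_1^k=(4/\pi)^k$, this proves part 1.

For part 2, suppose such an algorithm exists. Plant $\nu_k$ with $\gamma=1$, $M=k^{2c+4}$, and $d,N$ as in (5). By Lemma 4.2, with probability at least $k^{-c}/2$ the algorithm is accurate and $\|F-\tilde F\|_\infty\le Qm_1^k$.

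Given $(\epsilon,u)$, choose $x=u+j$ as in the proof of Theorem 1.5. Use the algorithm to estimate $(F(x)-\tilde F(x))/(Qm_1^k)$, and output the estimate clipped to $[-1,1]$. On the event above, orthogonality gives
$$
\int_0^1Y_\epsilon(u)\sin(2\pi hu)\,du=\frac{\varphi(2\pi h)}{4\pi kh\,Qm_1^k}+O(k^{-C}).
$$
By (6), the main term has absolute value $\Omega(k^{-d-c-3})$. Taking $C=d+c+4$ and applying Lemma 4.4 completes the proof. ∎
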